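# Pointers Are Necessary: The Model Complexity of Monotone Bias Bounties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Globus-Harris, Kearns and Roth run bias bounties so that no accepted group is served much worse than by any earlier version of the model. They do this by adding back-pointers to a decision list. We show that the full computational power of these pointers is unavoidable. By submitting only groups and constant predictors, bias hunters can force *every* host with this guarantee to approximately compute a branching program of their choice. It follows that a model class supports such a bounty at polynomial size if and only if it approximates branching programs at polynomial size. At accuracy $\epsilon$, trees and rule lists need size $2^{\Omega(1/\sqrt\epsilon)}$, whereas a list of length $1/\epsilon$ suffices without monotonicity. Under exact monotonicity the optimal size is $2^{\Theta(1/\epsilon)}$. If exact monotonicity starts only when a group is accepted, then rule lists take the place of branching programs.

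## 1 Introduction

Deployed models are revised many times, often because someone has found a group of people that they serve badly. An organization making such revisions would like each fix to preserve what earlier versions achieved. It would also like the model to stay simple enough to inspect.

The bias bounty framework of Globus-Harris, Kearns and Roth [GKR22] aims at both goals. A hunter submits a group $g$ and a model $h$. If $h$ beats the current model on $g$ by $\epsilon$, weighted by the mass of $g$, the host prepends the rule "on $g$, use $h$". The result is a decision list of length $O(1/\epsilon)$.

A new rule can hurt a group that overlaps it. The host therefore also prepends *repairs*, which point a group back to an earlier version of the model. The resulting *pointer decision list* still has length $O(1/\epsilon)$. But pointers turn the list into a branching program, which can be exponentially more succinct than any tree or list of rules.

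In this work, we ask whether a better host could keep the guarantee and publish something simpler. We show that it cannot.

- **Hunters can program the host.** For every branching program with $s$ nodes there are a distribution and a fixed stream of $4s$ submissions, all with constant models, that force every monotone host to compute the program up to error $O(s^2\epsilon)$ (Theorem 5). The host may be randomized and computationally unbounded. It may know the distribution and the whole stream in advance.
- **Simple models must be exponentially large.** Trees and rule lists need size $2^{\Omega(1/\sqrt\epsilon)}$. If a group's weighted error may rise by at most $\epsilon^2$, the bound becomes $2^{\Omega(1/\epsilon)}$, which is tight. Forests, boosted trees and constant-depth circuits need size $2^{(1/\epsilon)^{\Omega(1)}}$ (Theorem 7).
- **The usable model classes can be characterized.** They are exactly the classes that approximate branching programs (Theorem 8). For instance, constant-depth threshold networks of polynomial size suffice if and only if they can simulate non-uniform logarithmic space (Corollary 9).
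- **Retraining does not help.** In high dimension, the lower bounds extend to hosts that fit new models to the raw features (Theorem 10).
- **The cost comes from one clause.** The guarantee of [GKR22] compares against all earlier versions, including those that predate a group's acceptance. If these are excluded, $O(1/\epsilon)$ conjunctive rules suffice (Theorem 11). With exact monotonicity, hunters can then force an arbitrary rule list (Theorem 12). Plain decision lists fail even this weaker guarantee.

### 1.1 Limitations and Open Questions

Our bounds are worst-case and concern representation. The upper bounds let the host compute errors exactly, as it can when the distribution of interest is a fixed validation set.

Three questions remain.

1. When the permitted rise in error equals $\epsilon$, the optimal tree size lies between $2^{\Omega(1/\sqrt\epsilon)}$ and $2^{O(1/\epsilon)}$. We do not close this gap, although the bound is tight in terms of the number of submissions.
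2. Theorem 12 needs deterministic models and a very small permitted rise. We do not know how far either condition can be relaxed.
3. Theorem 10 uses dimension exponential in the sample size. Some such condition is needed, since otherwise the host could train against all possible submissions in advance. A computational assumption might replace it.

### 1.2 Related Work

The closest work is [GKR22], which introduces pointer decision lists and proves that they suffice. Tosh and Hsu [TH22] independently found the pointer-free update. A later deployment [GHKPR24] describes a repair rule triggered by any rise in validation error after a group is accepted. That is the setting of our Section 5.

Other work on multi-group learning improves the sample and oracle complexity [ZHB26, Oko26] or obtains decision trees for hierarchical groups [DH24]. It treats the batch problem, where there are no earlier versions to respect and short decision lists already suffice. We know of no earlier lower bound on the representation that monotonicity requires.

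Our results are similar in spirit to the theorems that black-box hardness amplification and hard-core set constructions must compute majority [SV10, LTW11]. Mansour and McAllester [MM02] showed that branching programs suffice for boosting.

We borrow two kinds of tools. The bait points of Section 5 follow Hardt's idea of using an easy part of the domain to push a submission over an acceptance threshold [Har17]. The circuit lower bounds and the majority argument of Section 4 are classical [ABFR94, Bop97, Fre95].

## 2 Preliminaries

Examples $(x,y)$ are drawn from a distribution $\mathcal D$, with $y\in\{-1,+1\}$. We identify a group with its indicator function. The *weighted error* of a model $f$ on a group $g$ is
$$E(f,g)=\Pr[g(x)=1,\ f(x)\ne y].$$
In the notation of [GKR22] this is $\mu_g(\mathcal D)L(\mathcal D,f,g)$ for the zero-one loss.

A bounty starts from a model $f_0$. In round $t$ the host receives $(g_t,h_t)$, accepts or rejects it, and publishes $f_t$. After a rejection, $f_t=f_{t-1}$.

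**Definition 1 (Monotone runs).** Let $0<\epsilon\le1$ and $0\le\eta\le\epsilon$. A run is *$(\epsilon,\eta)$-monotone* if:

- **(M1)** Submission $t$ is accepted whenever $E(f_{t-1},g_t)\ge E(h_t,g_t)+\epsilon$.
- **(M2)** If submission $t$ is accepted, then $E(f_t,g_t)\le E(h_t,g_t)+\eta$.
- **(M3)** If submission $j$ is accepted, then $E(f_t,g_j)\le E(f_\ell,g_j)+\eta$ for all $t\ge j$ and $\ell<t$.

It is *$(\epsilon,\eta)$-forward monotone* if (M3) is required only for $\ell\ge j$.

The guarantee stated in Theorem 14 of [GKR22] implies $(\epsilon,\epsilon)$-monotonicity. Whether or not submission $t$ is accepted, (M1) and (M2) give
$$E(f_t,g_t)\le E(h_t,g_t)+\epsilon. \tag{1}$$

Submitted functions can be arbitrarily complex, so we measure only the logic that the host adds to them.

**Definition 2 (Combiners and projections).** Except in Section 4.3, each published model has the form
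$$f_t(x)=\Psi_t\big(f_0(x),g_1(x),h_1(x),\dots,g_t(x),h_t(x)\big)$$
for a Boolean function $\Psi_t$, its *combiner*. A combiner may be random, drawn independently of $(x,y)$. Errors are then averaged over the draw. A *projection* of a Boolean function is a function of $z\in\{0,1\}^m$ obtained by replacing each argument with a constant or a literal.

Our lower bounds assume nothing about how the host chooses its combiners.

**Definition 3 (Representations).** A *rule list* [Riv87] is a sequence of (conjunction, label) pairs followed by a default label. It outputs the label of the first true conjunction.

A *branching program* is a directed acyclic graph with two sinks, labelled $\pm1$, and $s\ge1$ other vertices, called *nodes*. All nodes are reachable from a root node. Each node reads a variable and has one outgoing edge for each of its two values. The output is the label of the sink reached.

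A decision tree with $S$ leaves is a rule list with $S$ rules. A pointer decision list is a branching program over the submitted functions. The next statement is the algorithm of [GKR22], run with exact errors.

**Observation 4.** Given $\mathcal D$, a host can be $(\epsilon,\eta)$-monotone on every stream using deterministic combiners that have decision trees with at most $2\cdot4^{1/\epsilon}$ leaves. If $\eta>0$, these combiners also have branching programs with at most $3/\eta$ nodes.

*Proof.* Accept exactly when (M1) requires it, and prepend $(g_t,h_t)$. While (M2) or (M3) fails for some group and comparison model, prepend a node sending that group to that model.

An acceptance lowers the overall error by at least $\epsilon$, and a repair lowers it by more than $\eta$. Repairs terminate even for $\eta=0$, since there are finitely many combiners. At most $1/\epsilon$ submissions are accepted, so the combiner reads at most $2/\epsilon+1$ bits. For $\eta>0$, at most $1/\eta$ nodes are prepended, and at most $1/\epsilon+1$ further nodes read $f_0$ and the accepted models. ∎

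## 3 Programming a Monotone Host

Fix a branching program with $s$ nodes computing $F:\{0,1\}^m\to\{-1,+1\}$, and a distribution $\pi$ on its inputs. Let $\lambda\in[1,s]$ be the expected number of edges on the path of $z\sim\pi$. Call an edge $e$ *balanced* if
$$\big|\mathbb E_{z\sim\pi}\big[F(z)\,\mathbf 1[z\text{ uses }e]\big]\big|<16\lambda\epsilon .$$
Let $N\le 2s$ be the number of balanced edges.

**Theorem 5.** *Suppose $\epsilon\le1/(64s)$. There are a distribution $\mathcal D$, a fixed stream of $4s$ submissions and a projection with the following properties. The models $f_0,h_1,\dots,h_{4s}$ are constant. In every $(\epsilon,\eta)$-monotone run, the projection $\phi$ of the final combiner satisfies*
$$\Pr_{z\sim\pi}[\phi(z)\ne F(z)]\ \le\ 32\lambda(s\eta+N\epsilon)\ \le\ 96\lambda s\epsilon .$$
*If $\eta=0$, this probability is zero.*

The plan is to make each node of the program into a published version of the model. For an edge from $v$ to $w$, the hunters exhibit a group on which version $w$ was good. Condition (M3) then makes version $v$ copy version $w$ on that group.

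There are two obstacles. First, the host must be unable to recognize that group when it publishes version $w$. Second, the group is protected only once it is accepted, and the hunters submit only constants. Section 3.1 removes the first obstacle and Section 3.2 the second.

### 3.1 Hiding Future Groups

A *task* $(B,\omega,u,c)$ consists of:

- a literal $B$, viewed as a subset of $\{0,1\}^m$;
- a nonnegative measure $\omega$ supported on $B$, with total mass $\|\omega\|$;
- a labelling $u:\{0,1\}^m\to\{-1,+1\}$;
- a constant $c\in\{-1,+1\}$.

Tasks $1,\dots,k$ with $2\sum_t\|\omega_t\|\le1$ define an instance as follows. For each $z$, each $r\in\{1,\dots,k\}$ and each $\sigma\in\{-1,+1\}$, there is a point $(z,r,\sigma)$ with mass $\omega_r(z)$ and label $\sigma u_r(z)$. Any remaining mass goes to a point outside all groups. We set $f_0\equiv+1$, $h_t\equiv c_t$ and
$$g_t=\{(z,r,\sigma):\ z\in B_t,\ \text{and either } r>t \text{ or } (r,\sigma)=(t,+1)\}.$$
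Define
$$\phi_\ell(z)=\Psi_\ell\big(+1,B_1(z),c_1,\dots,B_\ell(z),c_\ell\big),\qquad \mathrm{err}_t(\phi)=\sum_z\omega_t(z)\Pr[\phi(z)\ne u_t(z)].$$
Each $\phi_\ell$ is a projection of $\Psi_\ell$.

**Lemma 6.** *Let $K_t=\sum_{r>t}\omega_r(B_t)$. Then $E(h_t,g_t)=K_t+\mathrm{err}_t(c_t)$. Moreover,*
$$E(f_\ell,g_t)=K_t+\mathrm{err}_t(\phi_\ell)$$
*whenever $B_j\cap B_t=\emptyset$ for all $t<j\le\ell$, and in particular whenever $\ell\le t$.*

*Proof.* Let $x=(z,r,\sigma)\in g_t$. For $j\le t$, the definition of the groups gives $g_j(x)=B_j(z)$. For $t<j\le\ell$, both sides are zero. So $f_\ell(x)=\phi_\ell(z)$ on $g_t$.

Now consider any model that depends only on $z$ within $g_t$. For $r>t$ and $z\in B_t$, the two points $(z,r,\pm1)$ lie in $g_t$ and have equal masses and opposite labels. Together they contribute $\omega_r(z)$ to the error, whatever is predicted. These contributions sum to $K_t$. The remaining points of $g_t$ are the points $(z,t,+1)$, which contribute $\mathrm{err}_t$. ∎

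### 3.2 Copying Along Edges

*Proof of Theorem 5.* Number the nodes $1,\dots,s$ so that the root is $s$ and every edge leads to a smaller node or a sink. Let $F_w$ be the function computed from vertex $w$, and set $\kappa=1/(8\lambda)$.

For an edge $e$ from $v$ to $w$, define the following.

- $B_e$ is the literal under which $v$ follows $e$.
- $\pi_e$ is the unnormalized restriction of $\pi$ to inputs whose path uses $e$. These inputs lie in $B_e$ and satisfy $F(z)=F_w(z)$.
- $z_e$ is a point of $B_e$, chosen from the support of $\pi_e$ if $\pi_e\ne0$.
- $\beta_e=4\epsilon$ if $e$ is balanced, and $\beta_e=0$ otherwise.
- $\omega_e$ is $\kappa\pi_e$ plus a point mass of weight $\beta_e$ at $z_e$.

Let $\theta_e=\sum_z\omega_e(z)F_w(z)$. Since $16\lambda\epsilon\kappa=2\epsilon$, we have $|\theta_e|\ge2\epsilon$ whether or not $e$ is balanced. Let $c_e$ be the sign of $\theta_e$.

> **Algorithm 1: The hunters' stream.**
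> For $v=1,\dots,s$, and for each of the two edges $e$ from $v$ to some $w$, issue in order:
> 1. the *reset* task $(B_e,\ \omega_e,\ -c_e,\ -c_e)$;
> 2. the *copy* task $(B_e,\ \omega_e,\ F_w,\ c_e)$.

These tasks define a valid instance, because $\sum_e\|\pi_e\|=\lambda$ and so
$$2\sum_t\|\omega_t\|=4\sum_e\|\omega_e\|\le 4\kappa\lambda+32s\epsilon\le1 .$$
Node $v$ occupies rounds $4v-3,\dots,4v$. Put $\psi_v=\phi_{4v}$, and put $\psi_w=F_w$ for a sink $w$. The projection in the theorem is $\phi=\psi_s$. We write $\mathrm{err}_e$ for the error on the copy task of $e$.

*Step 1: every copy submission is accepted.* Suppose the copy task of $e$ is issued in round $t$. Apply (1) and Lemma 6 to the reset round $t-1$. They show that $\phi_{t-1}$ differs from the constant $-c_e$ on expected $\omega_e$-mass at most $\epsilon$. Hence
$$\mathrm{err}_e(\phi_{t-1})\ \ge\ \mathrm{err}_e(-c_e)-\epsilon\ =\ \mathrm{err}_e(c_e)+|\theta_e|-\epsilon\ \ge\ \mathrm{err}_e(c_e)+\epsilon .$$
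By Lemma 6 and (M1), submission $t$ is accepted.

*Step 2: the host copies.* We claim that for every edge $e$ from $v$ to $w$,
$$\mathrm{err}_e(\psi_v)\le\mathrm{err}_e(\psi_w)+2\eta. \tag{2}$$
The copy round $t$ of $e$ is $4v-2$ or $4v$. Any round in $(t,4v]$ uses the literal opposite to $B_e$, so Lemma 6 applies to $g_t$ with $\ell=4v$.

If $w$ is a node, then $4w<t$, and (M3) gives $E(f_{4v},g_t)\le E(f_{4w},g_t)+\eta$. If $w$ is a sink, then $\psi_w\equiv c_e$, and (M2) and (M3) give $E(f_{4v},g_t)\le E(h_t,g_t)+2\eta$. In both cases, subtracting $K_t$ yields (2).

*Step 3: errors add along paths.* Let $\rho_e(\psi)=\sum_z\pi_e(z)\Pr[\psi(z)\ne F(z)]$. Then
$$\kappa\rho_e(\psi)\le\mathrm{err}_e(\psi)\le\kappa\rho_e(\psi)+\beta_e ,$$
so (2) gives $\rho_e(\psi_v)-\rho_e(\psi_w)\le(2\eta+\beta_e)/\kappa$.

Fix $z$, and sum $\Pr[\psi_v(z)\ne F(z)]-\Pr[\psi_w(z)\ne F(z)]$ over the edges of its path. The sum telescopes to $\Pr[\psi_s(z)\ne F(z)]$, because the sink reached has label $F(z)$. Averaging over $\pi$,
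$$\Pr_{\pi}[\psi_s\ne F]=\sum_{e:\,v\to w}\big(\rho_e(\psi_v)-\rho_e(\psi_w)\big)\le 8\lambda(4s\eta+4N\epsilon).$$
This is the first bound. The second follows from $\eta\le\epsilon$ and $N\le2s$.

*Step 4: the case $\eta=0$.* We show by induction that $\psi_v(z)=F(z)$ almost surely, for every $z$ in the support of $\pi$ that visits $v$. This holds at the sinks. Suppose such a $z$ leaves a node $v$ along an edge $e$ to $w$. Then $\pi_e\neq0$, so $\omega_e$ and $\pi_e$ have the same support, and all of its points visit $w$. By induction $\mathrm{err}_e(\psi_w)=0$. By (2), $\mathrm{err}_e(\psi_v)=0$. Taking $v=s$ finishes the proof. ∎

## 4 Which Models Can Host a Bounty?

### 4.1 Exponential Lower Bounds

We first apply Theorem 5 to parity. Below, $1/\sqrt0=\infty$.

**Theorem 7.** *Let $m=\lfloor\min\{1/\epsilon,\,1/\sqrt\eta\}/200\rfloor$, and suppose $m\ge2$. There are a distribution and a fixed stream of fewer than $8m$ submissions, all with constant models, such that the following hold in every $(\epsilon,\eta)$-monotone run.*

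1. *If the final combiner is a rule list with $S$ rules or a tree with $S$ leaves, then $S\ge2^{0.48m}/100$.*
2. *If it is a weighted vote over trees with $S$ leaves in total, then $S\ge2^{\Omega(\sqrt m)}$.*
3. *If it is an AND/OR/NOT circuit of size $S$ and constant depth $d\ge2$, then $S\ge2^{\Omega(m^{1/(d-1)})}$.*

*The same bounds hold for any mixture of such combiners, each of size at most $S$.*

We use two published results.

- The sign of a degree-$W$ polynomial differs from parity on at least $\sum_{i\le(m-W-1)/2}\binom mi$ points of $\{0,1\}^m$ [ABFR94].
- A circuit of depth $d$ and size $S$ has average sensitivity $O(\log S)^{d-1}$ [Bop97]. Average sensitivity is the expected number of single-bit flips that change the output at a uniform input.

The idea is to tilt the input distribution so that no edge is balanced. The error in Theorem 5 then depends on $\eta$ alone.

*Proof.* Let $F(z)=(-1)^{z_1+\dots+z_m}$. The program that tracks the running parity has $s=2m-1\le1/(64\epsilon)$ nodes, and $\lambda=m$. Take $\pi(z)=2^{-m}(1+F(z)/3)$.

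The set $U_e$ of inputs using an edge $e$ contains at least a quarter of the cube. On $U_e$, the function $F$ is either constant or has uniform average zero. Therefore
$$\big|\mathbb E_\pi[F\,\mathbf 1_{U_e}]\big|=2^{-m}\Big|\sum_{z\in U_e}\big(F(z)+\tfrac13\big)\Big|\ge\tfrac1{12}>16m\epsilon ,$$
and $N=0$. Theorem 5 bounds the error under $\pi$ by $64m^2\eta$. The error under the uniform distribution is at most $3/2$ times this, which is less than $1/100$.

All three classes are closed under projections. Averaging over the mixture, some function of size at most $S$ in the class has uniform error below $1/100$. Its average sensitivity is at least $0.98m$, which proves part 3.

For parts 1 and 2, delete every rule or leaf whose conjunction involves more than $W=\log_2(100S)$ variables. Each is true with probability at most $2^{-W}$, so the error stays below $1/50$. In part 2 we are left with the sign of a polynomial of degree at most $W$. Hence $W=\Omega(\sqrt m)$.

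In part 1, the shortened list takes different values at the two ends of at least $0.96\cdot m2^{m-1}$ edges of the cube. The ends of such an edge are decided by different rules, counting the default as the last rule. The earlier of these rules is true at one end and false at the other, so it contains the flipped variable. Charge the edge to the end that this rule decides. Each input is charged at most $W$ times, so $W\ge0.48m$. ∎

**Remark.** Without (M3), a plain decision list of length $1/\epsilon$ suffices [GKR22, Theorem 10]. With (M3) and $\eta=\epsilon$, trees and rule lists need size $2^{\Omega(1/\sqrt\epsilon)}$. For $\eta\le\epsilon^2$, Theorem 7 and Observation 4 show that the optimal size is $2^{\Theta(1/\epsilon)}$. In every regime the lower bound is $2^{\Omega(k)}$ for $k$ submissions, and any combiner of $k$ submissions has a tree with $2^{2k+1}$ leaves.

### 4.2 A Characterization

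Let $\mathcal M_1\subseteq\mathcal M_2\subseteq\cdots$ be classes of Boolean functions that contain the single variables and are closed under projections. We think of $\mathcal M_S$ as the models of size at most $S$ in some architecture.

**Theorem 8.** *The following are equivalent.*

1. *There is a polynomial $p$ such that, for every $\epsilon$, $\mathcal D$ and $f_0$, some host is $(\epsilon,\epsilon)$-monotone on every stream and uses only combiners in $\mathcal M_{p(1/\epsilon)}$.*
2. *There is a polynomial $q$ such that, for every branching program with $s$ nodes, every input distribution and every $\delta\in(0,1)$, some member of $\mathcal M_{q(s/\delta)}$ agrees with the program with probability at least $1-\delta$.*

*Proof.* Given statement 1, apply Theorem 5 with $\epsilon=\delta/(96s^2)$. The projection of the final combiner gives statement 2.

Conversely, privately simulate the host of Observation 4 with both parameters equal to $\epsilon/3$, and make the same acceptance decisions. Its models $f'_t$ have combiners with at most $9/\epsilon$ nodes. After each acceptance, use statement 2 to publish a model $f_t$ of polynomial size with $\Pr_{\mathcal D}[f_t\ne f'_t]\le\epsilon/3$.

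Then $|E(f_t,g)-E(f'_t,g)|\le\epsilon/3$ for all $t$ and all groups $g$, including those not yet submitted. A submission with advantage $\epsilon$ over $f_{t-1}$ has advantage at least $2\epsilon/3$ over $f'_{t-1}$, so (M1) holds. Conditions (M2) and (M3) hold with slack $2\epsilon/3$ and $\epsilon$ respectively. ∎

**Corollary 9.** *Boolean formulas satisfy Theorem 8 if and only if all branching programs have formulas of polynomial size. Threshold circuits of some constant depth satisfy it if and only if all branching programs have polynomial-size threshold circuits of some constant depth.*

These conditions are the non-uniform collapses $\mathsf L\subseteq\mathsf{NC}^1$ and $\mathsf L\subseteq\mathsf{TC}^0$, both of which are believed to be false.

*Proof.* Each condition clearly implies statement 2. For the converse we use the standard majority argument (see [Fre95]). We may assume that the program has at most $s$ variables. Take $\delta=1/3$. By the minimax theorem, some distribution over $\mathcal M_{q(3s)}$ is correct on each input with probability at least $2/3$. By Hoeffding's inequality and a union bound, the majority of some $O(s)$ of these functions is correct on all inputs. Majority is a single threshold gate, and it has formulas of polynomial size [Val84]. ∎

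### 4.3 Hosts That Retrain

We now drop Definition 2. A *retraining host* receives $n$ independent examples from an unknown distribution on $\{0,1\}^D\times\{-1,+1\}$. It may publish any functions of the raw features, provided that each depends on at most $S$ of them. We consider only streams in which every group is a single feature and every model is constant.

**Theorem 10.** *In the setting of Theorem 5, let $k=4s$ and $D=3k^3S2^n$. Suppose a retraining host is $(\epsilon,\eta)$-monotone with probability at least $2/3$ for every distribution and every such stream. Then for some distribution and stream, with probability at least $1/3$, its final model has a projection satisfying the conclusions of Theorem 5.*

*Proof.* Split the features into $k$ blocks of size $M=3k^2S2^n$. Independently choose a uniform index $I_j$ in each block $j$. To generate an example, draw $(x,y)$ from the instance of Theorem 5, set feature $I_j$ to $g_j(x)$ for each $j$, and fill the other features with independent fair bits. In round $t$, submit feature $I_t$ and the constant $c_t$.

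Fix $t<j$. Consider a modified experiment in which column $I_j$ of the sample also consists of fair bits. There the host's view through round $t$ is independent of $I_j$, so $f_t$ depends on feature $I_j$ with probability at most $S/M$.

Given the indices and the rest of the sample, each value of that column has probability $2^{-n}$ in the modified experiment and at most $1$ in the real one. So in the real experiment, $f_t$ depends on feature $I_j$ with probability at most $2^nS/M$.

By a union bound, with probability at least $1/3$ the run is monotone and no $f_t$ depends on any feature $I_j$ with $j>t$. Fix indices for which this probability is at least $1/3$. In such a run, each $f_t$ has a random combiner whose coins are the filler features, so Theorem 5 applies. Fixing those features to their best values gives the required projection. ∎

In particular, the size bounds of Theorem 7 hold for trees, rule lists, forests and circuits over the raw features.

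## 5 Forward Monotonicity

Step 2 in the proof of Theorem 5 compares against a version published before the group was accepted. We now show that the exponential cost for rule lists depends on such comparisons, and we identify what can be forced without them.

### 5.1 Rule Lists Suffice

Instead of repairing a harmed group, the host can leave it out of the update. In round $t$, write $\Delta(A)=E(f_{t-1},A)-E(h_t,A)$. This quantity is additive over disjoint sets.

> **Algorithm 2: Updating without pointers (round $t$).**
> 1. If $\Delta(g_t)<\epsilon$, reject. Otherwise accept and set $A\leftarrow g_t$.
> 2. While some previously accepted $g_j$ has $\Delta(A\cap g_j)<0$, set $A\leftarrow A\setminus g_j$.
> 3. Publish the model equal to $h_t$ on $A$ and to $f_{t-1}$ elsewhere.

**Theorem 11.** *Algorithm 2 is $(\epsilon,0)$-forward monotone. Its combiners are rule lists with at most $2/\epsilon+1$ rules.*

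*Proof.* Each group is removed at most once, and each removal increases $\Delta(A)$. So the final set has $\Delta(A)\ge\Delta(g_t)\ge\epsilon$. The error on $g_t$ and the overall error both fall by $\Delta(A)$. This gives (M2) and bounds the number of acceptances by $1/\epsilon$.

The error on an earlier group $g_j$ falls by $\Delta(A\cap g_j)\ge0$, which gives the forward form of (M3). Finally, $A$ is a conjunction of literals in the submitted groups. Each acceptance adds one rule for each value of $h_t$, and one more rule reads $f_0$. ∎

### 5.2 Every Rule List Can Be Forced

**Theorem 12.** *Let $R$ be a rule list with $k$ rules on $m$ variables. There are a distribution, a fixed stream, a projection and a number $\eta_0=\eta_0(m,k)>0$ with the following property. If $\epsilon\le1/(16(m+k+1))$ and $\eta\le\eta_0$, then in every $(\epsilon,\eta)$-forward monotone run with deterministic combiners, the projection of the final combiner equals $R$. The projection sends $f_0$ and every $h_t$ to constants.*

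The hunters first get every literal accepted as a group. They then install the rules from the bottom up, each with much more weight than the last. A point outside a conjunction violates one of its literals, and the protection of the opposite literal freezes the prediction there.

*Proof.* List the rules from lowest to highest priority as $(T_0,c_0),\dots,(T_k,c_k)$, where $T_0=\{0,1\}^m$ is the default. Let $R_j$ be the list formed by rules $0,\dots,j$. Set
$$Q=2(m+k+1),\qquad \beta=\frac1{4Q},\qquad w_j=2^{(m+2)j}w_0,\qquad \eta_0=\frac{w_0}5,$$
where $w_0$ is chosen so that $2^{m+1}\sum_{j=0}^k w_j=\beta/2$. Then $\epsilon\le\beta/2$ and
$$2^m\sum_{i<j}w_i\le w_j/2. \tag{3}$$

The *core* consists of the points $(z,j,\sigma)$ with $z\in T_j$ and $\sigma=\pm1$. Such a point has mass $w_j$ and label $\sigma c_j$, so the core has mass at most $\beta/2$. Let $A_j=\{(z,j,-1):z\in T_j\}$, and let $\Lambda_j$ be the core with $A_0,\dots,A_j$ removed.

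Start from $f_0\equiv+1$. The hunters make $Q$ *requests* $(G,c)$, each consisting of a subset of the core and a constant:

- first $(\{z_i=b\},+1)$, for each of the $2m$ literals;
- then, in stage $j=0,\dots,k$, the requests $(A_j,-c_j)$ and $(\Lambda_j,c_j)$.

*Step 1: turning requests into submissions.* Each request has two bait points $p^{+1},p^{-1}$ of its own, where $p^\tau$ has mass $\beta$ and label $\tau$. The baits have total mass $1/2$. The remaining mass goes to a point outside all groups. For each $\tau$ in turn, the hunters submit the group $G\cup\{p^\tau\}$ with the model equal to $\tau$ at $p^\tau$ and to $c$ elsewhere.

Earlier submissions do not distinguish the two bait points, so the current model errs on one of them. If both submissions were rejected, the model would not change. One of them would then have advantage at least $\beta-\beta/2\ge\epsilon$, contradicting (M1). So at least one is accepted.

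From then on, (M2) and (M3) bound the error on the accepted group by $E(c,G)+2\eta<\beta$, so its bait point is always classified correctly. Thus any models $f,f'$ published in this order, from that acceptance on, satisfy
$$E(f,G)\le E(c,G)+2\eta,\qquad E(f',G)\le E(f,G)+\eta. \tag{4}$$
Since $E(-c_i,A_i)=0$ and $2\eta<w_0$, every model from the end of stage $i$ on is correct on all of $A_i$.

*Step 2: the induction.* Let $f^{(j)}$ be the model at the end of stage $j$. On $\Lambda_j$, every group submitted so far is a literal or a constant, and every submitted model is constant. So $f^{(j)}$ equals a projection $\phi_j(z)$ of its combiner there. We prove that $\phi_j=R_j$ by induction on $j$.

Among the points of $\Lambda_j$ with first coordinate $z$, the positively labelled mass minus the negatively labelled mass is
$$\nu_j(z)=\sum_{i\le j:\ z\in T_i}c_iw_i .$$
By (3), $\nu_j(z)$ has sign $R_j(z)$ and absolute value at least $w_0/2$.

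*Inputs in $T_j$.* By (4),
$$2\eta\ \ge\ E(f^{(j)},\Lambda_j)-E(c_j,\Lambda_j)=\sum_{z:\ \phi_j(z)\ne c_j}c_j\nu_j(z).$$
If this sum included some $z\in T_j$, then by (3) it would be at least $w_j/2>2\eta$. So $\phi_j=c_j=R_j$ on $T_j$. This also settles the case $j=0$.

*Inputs outside $T_j$.* Any such input satisfies a literal $G$ that is disjoint from $T_j$. The part of $G$ outside $\Lambda_j$ lies in $A_0\cup\dots\cup A_{j-1}$, where $f^{(j-1)}$ and $f^{(j)}$ are both correct. On $G\cap\Lambda_j$ we have $f^{(j-1)}=R_{j-1}=R_j$ by induction. By (4),
$$\eta\ \ge\ E(f^{(j)},G)-E(f^{(j-1)},G)=\sum_{z\in G:\ \phi_j(z)\ne R_j(z)}|\nu_j(z)| .$$
Every term exceeds $\eta$, so the sum is empty. Hence $\phi_j=R_j$, and in particular $\phi_k=R$. ∎

A *plain* decision list is one whose nodes test submitted groups and whose leaves call submitted models or $f_0$.

**Corollary 13.** *Consider hosts with deterministic combiners.*

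1. *For all sufficiently small $\epsilon$, no host that publishes plain decision lists, of any length, is $(\epsilon,\epsilon)$-forward monotone on every instance.*
2. *In the worst case, an $(\epsilon,0)$-forward monotone host needs $2^{\Omega(1/\epsilon)}$ leaves if it publishes trees. It needs $\Omega(\epsilon^{-2}/\log(1/\epsilon))$ nodes if it publishes pointer decision lists.*

*Proof.* For part 1, take $R=z_1\oplus z_2$, which has two rules. The projection of a plain list tests single literals and outputs constants. It is therefore constant on some half-cube $\{z_i=b\}$, and $R$ is not.

For part 2, take $k=\Theta(1/\epsilon)$ and variables $a_1,\dots,a_k,b_1,\dots,b_k$. The function $\bigvee_i(a_i\wedge b_i)$ is false on the $2^k$ inputs with $a_i\ne b_i$ for all $i$. Any subcube containing two of these inputs also contains a true input. So they reach distinct leaves of any tree for this function.

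Finally, the functions $\bigvee_i\big(a_i\wedge\bigwedge_{j\in J_i}b_j\big)$, for $J_1,\dots,J_k\subseteq\{1,\dots,k\}$, are $2^{k^2}$ distinct rule lists with $k$ rules. There are only $2^{O(s\log(sk))}$ branching programs with at most $s$ nodes on $2k$ variables. So one of these functions needs $\Omega(k^2/\log k)$ nodes. ∎

The $O(1/\epsilon)$ length bound of [GKR22] therefore depends on allowing group errors to rise slightly. With exact monotonicity, nearly quadratic length is unavoidable.
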